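# Optimal Rates for the Weighted Bootstrap Approximation of the $L_p$ Norms of Kernel Density Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the Kolmogorov distance between the law of the $L_p$ norm, $1\le p<\infty$, of a centered kernel density estimator on $\mathbb R^d$ and its conditional weighted bootstrap law. The density and the compactly supported kernel are bounded, the weights have all moments, and $n^\delta\le nh^d\le n^{1-\delta}$. If the norm is taken over a compact set near which the density is bounded below, the error is $O((nh^d)^{-1/2}+(nh^{3d/2})^{-1})$. Under a further Cramér condition on the kernel, a signed combination of several weight distributions removes the second term, and no estimator improves on the first. For smooth univariate densities, the unconditional central limit theorem of Liu and Mojirsheibani (2015) is strengthened to a conditional Berry–Esseen bound. For $p>1$, their bootstrap is shown to beat the normal approximation throughout their bandwidth range.

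**Keywords** Kernel, Density, Bootstrap, Berry–Esseen bound, Minimax rate.

## 1 Introduction

Consider independent random vectors $X_1,\dots,X_n$ in $\mathbb R^d$ with common law $P$ and density $f$. The kernel estimator with bandwidth $h=h_n$ and its $L_p$ error with weight function $w$ are
$$f_n(x)=(nh^d)^{-1}\sum_{i=1}^nK((x-X_i)/h),\qquad I_n(p)=\int|f_n-f|^p\,w .$$
Asymptotic normality of $I_n(p)$ goes back to Bickel and Rosenblatt (1973) for $p=2$, and to Csörgő and Horváth (1988) and Horváth (1991) for general $p$. For $p=d=1$ and centering at $Ef_n$, Giné et al. (2003) need no assumption on $f$, and Zaitsev (2014) gives rates when $nh^2\to\infty$.

The convergence is slow, and several bootstrap alternatives have been proposed. Mojirsheibani (2007) used Efron's bootstrap. Liu and Mojirsheibani (2015) proved an unconditional central limit theorem for a weighted bootstrap, and their simulations suggest that it outperforms the normal approximation. Mojirsheibani and Pouliot (2017) extended that theorem to two samples. Lee et al. (2018) proved first-order bootstrap validity for one-sided $L_p$ statistics. The higher-order results known to us for such kernel statistics concern the quadratic case; see Fan and Linton (2003) and Gao and Gijbels (2008).

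This article determines how accurately the distribution can be approximated. For the statistic of Liu and Mojirsheibani with $p>1$, we prove the gain over the normal law seen in their simulations. We then treat the statistic centered at $Ef_n$, for every $p$ and $d$ and without smoothness of $f$. Under the boundedness, positivity and Cramér conditions of the next section, its law can be estimated at the rate $(nh^d)^{-1/2}$ and no faster, whenever $n^\delta\le nh^d\le n^{1-\delta}$. This range includes bandwidths at which, for $p=1$ and $K\ge0$, the ordinary weighted bootstrap is inconsistent for every weight law with finite moments.

## 2 Main results

The weighted bootstrap replaces resampling by random weights $\epsilon_1,\dots,\epsilon_n$ with average $\bar\epsilon$:
$$f_{nn}(x)=(nh^d)^{-1}\sum_{i=1}^n(1+\epsilon_i-\bar\epsilon)K((x-X_i)/h).$$
Matching the third moment of the weights can improve accuracy (Mammen, 1993). Cattaneo et al. (2026) develop general couplings of this kind, and note that centered weights cannot also match the fourth moment. Theorem 4 gets around this obstacle.

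Put $\lambda=nh^d$, let $N$ be standard normal, and let $E^*$ denote expectation given the data. We write $\rho(V,V')$ for the Kolmogorov distance between the laws of $V$ and $V'$. Inside $\rho$, the law of a bootstrap statistic is always its conditional law given the data. Throughout, $1\le p<\infty$.

**Condition ($\mathcal K$)** $K$ is bounded and measurable, has compact support, and $\int K=1$.

**Condition ($\mathcal F$)** $f$ is bounded, $w\ge0$ is bounded and integrable, and both are bounded away from zero on some cube $D$.

**Condition ($\mathcal H$)** $n^\delta\le\lambda\le n^{1-\delta}$ for some $\delta>0$ and all large $n$.

**Condition ($\mathcal M$)** The $\epsilon_i$ are i.i.d. and independent of the data, with variance 1 and finite moments $\mu_j=E\epsilon_1^j$ of all orders. Without loss of generality $\mu_1=0$.

First let $d=1$ and $w=f$. Define
$$m=E|N|^p\Big(\int K^2\Big)^{p/2}\int f^{1+p/2},\qquad \sigma^2=\Big(\int K^2\Big)^p\int f^{p+2}\int\mathrm{Cov}(|N|^p,|N_u|^p)\,du,$$
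where $(N,N_u)$ is standard bivariate normal with correlation $\int K(s)K(s+u)ds/\int K^2$. Replacing $f$ by $|f_n|$ gives $\hat m$ and $\hat\sigma^2$. Set
$$U_n=\frac{\lambda^{p/2}I_n(p)-m}{\sigma\sqrt h},\qquad U_{nn}=\frac{\lambda^{p/2}\int|f_{nn}-f_n|^pf_n-\hat m}{\hat\sigma\sqrt h}.$$

**Theorem 1** (Liu and Mojirsheibani, 2015, Theorem 2) *Assume the kernel, smoothness and tail conditions of that paper, and let the weights have variance 1 and a moment generating function near zero. If $nh^3/\log\log n\to\infty$ and $nh^4\to0$, then $U_{nn}\to^dN$ under the joint law of data and weights.*

**Theorem 2** *Let $d=1$ and assume ($\mathcal K$), ($\mathcal H$) and ($\mathcal M$). Suppose that $K$ has bounded variation, $\int tK(t)dt=0$, and $f'$ is Lipschitz. If $p<2$, suppose also that $\int\sup_{|y-x|\le1}f(y)^{p/2}dx<\infty$.*

*(i) $\rho(U_{nn},N)=O_p\big(h^{1/2}+(nh^{3/2})^{-1}\big)$.*

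*(ii) If $nh^4=O(1)$, then $\rho(U_{nn},U_n)=O_p\big((nh)^{-1/2}+(nh^{3/2})^{-1}+(nh^5)^{1/2}\big)$.*

*(iii) If $nh^2\to\infty$ and $nh^4\to0$, then $\rho(U_{nn},U_n)=o_p(h^{1/2})$. If moreover $p>1$, then $\rho(U_n,N)\ge ch^{1/2}$ for some $c>0$ and all large $n$.*

The conditions of Theorem 1 bound $f''$, which we read as a Lipschitz condition on $f'$. They also make $f^{p/2}$ integrable and $f$ monotone near the ends of its support. Hence part (i) contains Theorem 1.

Now let $d$ be arbitrary and $w$ known, and put
$$T_n=\lambda^{p/2}\int|f_n-Ef_n|^pw,\qquad T_{nn}=\lambda^{p/2}\int|f_{nn}-f_n|^pw .$$
In the following theorems $n$ is large, and $c,C$ are positive constants not depending on $n$.

**Theorem 3** *Assume ($\mathcal K$), ($\mathcal F$), ($\mathcal H$) and ($\mathcal M$). Then*
$$E\,\rho(T_{nn}-E^*T_{nn},\,T_n-ET_n)\le C\lambda^{-1/2}.\tag{1}$$
*If in addition $p\ge2$, or ($\mathcal F_+$) below holds, then*
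$$E\,\rho(T_{nn},T_n)\le C\{\lambda^{-1/2}+(nh^{3d/2})^{-1}\}.\tag{2}$$

The second term in (2) is therefore an error of location only. To remove it we use two more conditions.

**Condition ($\mathcal F_+$)** $w$ has compact support, and $f$ is bounded away from zero on a neighborhood of that support.

**Condition ($\mathcal K_+$)** $\liminf_{u\to\infty}\int\{1-\cos(uK(z))\}dz>0$.

By the Riemann–Lebesgue lemma, ($\mathcal K_+$) holds if $K$ is continuously differentiable and nonconstant on some ball.

Give $\mu_j$ the degree $j-2$. A *system of order $k$* consists of finitely many weight laws satisfying ($\mathcal M$), with moments $\mu_j^{(l)}$, and real numbers $\alpha_l$ such that
$$\sum_l\alpha_l\,\pi(\mu_3^{(l)},\mu_4^{(l)},\dots)=1\tag{3}$$
for every monomial $\pi$ of even degree at most $2k-2$, including $\pi=1$. A system does not depend on $f,K,w,p$ or $n$. Let $T_{nn}^{(l)}$ be $T_{nn}$ computed with the $l$th law, and define
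$$T_{nn}^{[k]}=T_{nn}-E^*T_{nn}+\sum_l\alpha_lE^*T_{nn}^{(l)}.$$
This is an extrapolation in the spirit of the generalized jackknife (Schucany et al., 1971), carried out in the moments of the weights.

**Theorem 4** *Systems of every order $k\ge1$ exist. Under ($\mathcal K$), ($\mathcal F$), ($\mathcal H$), ($\mathcal M$), ($\mathcal K_+$) and ($\mathcal F_+$),*
$$E\,\rho(T_{nn}^{[k]},T_n)\le C\{\lambda^{-1/2}+\lambda^{-k}h^{-d/2}\}.$$
*In particular, the error is at most $C\lambda^{-1/2}$ when $k\ge1/(2\delta)$.*

**Theorem 5** *Assume ($\mathcal K$), ($\mathcal F$), ($\mathcal H$) and ($\mathcal M$).*

*(i) Under ($\mathcal K_+$) and ($\mathcal F_+$), there are densities $\tilde f$, depending on $n$, with $|\tilde f-f|\le Cn^{-1/2}f$ and the following property. Every estimator of the law of $T_n$ has expected Kolmogorov error at least $c\lambda^{-1/2}$ under $f$ or under $\tilde f$.*

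*(ii) If $p>1$ and $nh^{2d}\to\infty$, then $\rho(T_n,V)\ge ch^{d/2}$ for every normal variable $V$.*

*(iii) Under ($\mathcal K_+$) and ($\mathcal F_+$), if $K\ge0$, $p<4$ and $p\ne2$, then*
$$E\,\rho(T_{nn},T_n)\ge c\min\{1,(nh^{3d/2})^{-1}\}-C\lambda^{-1/2}.$$

The constants in Theorems 3 and 4 depend on $f$ only through the sets and bounds in ($\mathcal F$) and ($\mathcal F_+$). Thus, in the setting of Theorem 4, $\lambda^{-1/2}$ is the local minimax rate, with no logarithmic factor.

## 3 Examples

The normal mixture and truncated Gaussian kernel used in the simulations of Liu and Mojirsheibani satisfy the conditions of Theorem 2. For $h=n^{-b}$, Theorem 1 covers $1/4<b<1/3$, while Theorem 2(i) gives a conditional limit theorem for $0<b<2/3$. At $b=1/3$ and $p>1$, the normal approximation has error at least $cn^{-1/6}$ and the bootstrap has error $O_p(n^{-1/3})$.

A single weight law is a system of order 1. The pairs $(\mu_3^2,\mu_4)$ for Mammen's two-point law, the Rademacher law and the normal law are $(1,2)$, $(0,1)$ and $(0,3)$. Therefore the centering
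$$E^*T_{nn}^{\rm Mammen}+\tfrac12\big(E^*T_{nn}^{\rm Rademacher}-E^*T_{nn}^{\rm normal}\big)$$
comes from a system of order 2.

In the setting of Theorem 4 with $h^d=n^{-b}$, a system of order $k$ is consistent for $b<2k/(2k+1)$ and optimal for $b\le1-1/(2k)$. For instance, take $p=1$, the Epanechnikov kernel and $b=3/4$. The ordinary weighted bootstrap is then inconsistent for every law satisfying ($\mathcal M$), whereas the three-law correction attains the optimal rate $n^{-1/8}$.

## 4 Proofs

We prove eight lemmas, and then Theorems 3, 4, 5 and 2 in that order. After rescaling, assume that $K$ vanishes outside $[-1,1]^d$. Put
$$a=h^d,\quad\eta=\lambda^{-1/2},\quad q=\min(p,2),\quad c_p=E|N|^p,\quad K_z(x)=K\Big(\frac{x-z}h\Big),\quad B_x=x+[-h,h]^d,$$
so that $\eta\sqrt a=n^{-1/2}$. Norms of random variables are written $\|\cdot\|_r$ and norms of functions $|\cdot|_r$. An event is *negligible* if its probability is $O(n^{-r})$ for every $r$. The Fourier variable always satisfies $|\tau|\le\sqrt\lambda$.

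A probability measure $Q$ is *regular* if each cube of side $h$ has mass at most $Ca$, and at least $ca$ when the cube lies in $D$. The law $P$ is regular. By Chernoff's bounds over a grid, so is the empirical measure $P_n$ off a negligible event. (The bound $P\{nP_n(B)\ge t\}\le(enP(B)/t)^t$ is summable over the grid cubes $B$.) For regular $Q$ put
$$\bar K=\int K_zQ(dz),\quad y_z=\eta(K_z-\bar K),\quad\Sigma(x,x')=n\int y_z(x)y_z(x')Q(dz),\quad v(x)=\Sigma(x,x).$$
Since $Q(B_x)\le Ca$, Cauchy–Schwarz gives $v(x)\asymp a^{-1}\int K_z(x)^2Q(dz)$ and
$$|v|_\infty+|v|_1\le C,\quad|\bar K|\le Ca\sqrt v,\quad|y_z|_\infty\le C\eta,\quad|y_z|_1\le Ca\eta,\quad|\Sigma(x,\cdot)|_1\le Ca\sqrt{v(x)}.\tag{4}$$

Let $G$ be a measurable centered Gaussian field with covariance $\Sigma$. We compare it with two kinds of sums $A=\sum_{i\le n}Y_i$ having the same covariance:

* Type I: $Q=P$ and $Y_i=y_{X_i}$.
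* Type II: $Q$ is the empirical measure of fixed points $x_i$, and $Y_i=\epsilon_iy_{x_i}$.

Thus $S=\sqrt\lambda(f_n-Ef_n)$ has type I and, given the data, $S^*=\sqrt\lambda(f_{nn}-f_n)$ has type II. Each value $A(x)$ is a sum $\xi=\sum\xi_j$ of independent centered variables with
$$E|\xi_j|^r\le C_r\eta^{r-2}E\xi_j^2,\qquad r\ge2.\tag{5}$$
For such sums, Rosenthal's inequality gives $\|\xi\|_r\le C_r(\|\xi\|_2+\eta)$. By the Berry–Esseen theorem, $\xi$ is within Kolmogorov distance $C\eta/\|\xi\|_2$ of $\|\xi\|_2N$.

A *mixed field* is a sum of independent terms
$$Z=tA+sG+s'\tilde G+\beta,\qquad t^2+s^2+s'^2=1,\quad t,s,s'\ge0.$$
Here $A$ may have one summand removed, $G$ and $\tilde G$ may belong to different regular measures, and $\beta$ is nonrandom with $|\beta|_\infty\le C$.

An integrand $g(x,u)$, locally Lipschitz in $u$, is *admissible* if
$$|g(x,0)|+|\partial_ug(x,u)|\le W(x)(1+|u|)^{p-1},\qquad|W|_1+|W|_\infty\le C,$$
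and $g(x,u)\ge c|u|^p-C$ for $x\in D$. For such $g$ put
$$F(Z)=a^{-1/2}\int g(x,Z(x))\,dx,\qquad\Theta(Z)=e^{i\tau F(Z)}.$$

**Lemma 1** *For $Z=A$ (possibly with a summand removed) and for $Z=G$, we have $\|F(Z)-EF(Z)\|_r\le C_r$.*

*Proof.* Deleting $Y_i$ changes $F(A)$ by at most $Ca^{-1/2}\int|Y_i|(1+|A-Y_i|+|Y_i|)^{p-1}$. Conditioning on $Y_i$ and using (4), this has $L^r$ norm at most $C_rn^{-1/2}$. Apply Burkholder's inequality to the Doob martingale.

For $G$, use the Gaussian Poincaré inequality $\|F-EF\|_r\le C_r\|\,|\nabla F|\,\|_r$. By (4) and Schur's test, $|\nabla F|^2\le C\int\partial_ug(x,G(x))^2dx$. $\square$

**Lemma 2** *Fix a mixed field $Z$ and a point $x$. Let $\varsigma^2$ be the variance of the Gaussian part of $Z(x)$, and let $v=v(x)$ refer to the measure of $A$. One can construct $Z$, a copy $Z'$ of it, and a decomposition*
$$Z(x)=\xi+\varsigma\gamma+\Delta+\beta(x)$$
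*with the following properties.*

*(a) $\gamma$ is standard normal, and $\xi$, $\gamma$, $(\Delta,Z')$ are independent. Moreover $\xi$ satisfies (5), $\mathrm{Var}\,\xi\ge t^2(v-Cav-C\eta^2)$, and $\|\Delta\|_r\le C_rt\sqrt{av}$. For type I, $\Delta=0$.*

*(b) There is a nonrandom $e$ with $|e|_\infty\le C$, and a variable $\Xi$ with $\|\Xi\|_r\le C_ra$, such that $(Z-\gamma e,Z',\Xi)$ is independent of $\gamma$ and*
$$\int(1+|Z|+|Z'|)^p(|Z-Z'|+|e|)\le(1+|\gamma|)^{p+1}\Xi .$$

*Proof.* Write the Gaussian part as $\Gamma=\gamma e+\Gamma^\perp$, where $\gamma=\Gamma(x)/\varsigma$ and $e=E\gamma\Gamma$. If $\varsigma=0$, take $e=0$ and an independent $\gamma$. By (4), $|e|_\infty\le C$ and $|e|_1\le Ca$. To form $Z'$, replace $\gamma$ by an independent copy $\gamma'$ and $A$ by the copy $A'$ below. With $R=1+|A|+|A'|+|\Gamma^\perp|$, take
$$\Xi=C(1+|\gamma'|)^{p+1}\int R^p(|A-A'|+|e|).$$
The values of $R$ have bounded moments, so only the term $|A-A'|$ needs attention.

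For type II, redraw the weights with $x_i\in B_x$, and let $\xi$ be their original contribution to $tA(x)$. Then $\Delta=-t\eta\bar K(x)\sum_{x_i\notin B_x}\epsilon_i$, and (a) follows from (4). The norm $\|(A-A')(x')\|_r$ is at most $C_r$ when $B_{x'}$ meets $B_x$, and at most $C_r|\bar K(x')|$ otherwise. Its integral is at most $C_ra$, which gives (b).

For type I, take two independent samples and keep only their points in $B_x$, say $\nu$ and $\nu'$ of them. Complete both samples with the initial terms of one independent i.i.d. sequence $\tilde X_j$ with law $P(\cdot\mid B_x^c)$. Then $\xi=tA(x)$ satisfies (a).

The retained points contribute to $A-A'$ a function with bounded moments, supported on a fixed set of volume $Ca$. The rest of $A-A'$ is a sum of $|\nu-\nu'|$ terms $\pm\eta K_{\tilde X_j}$, each of $L^1$ norm at most $Ca\eta$. Given $\nu,\nu'$ and $\tilde X_j$, Rosenthal's inequality bounds the $L^r$ norm of $R(x')$ by $C_r(1+\eta|\nu-E\nu|+\eta|\nu'-E\nu|)$. Since $\eta(\nu-E\nu)$ has bounded moments, (b) follows from Minkowski's inequality. $\square$

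The next lemma obtains decay of characteristic functions from conditionally independent blocks, a device of Götze and Hipp (1983). The required Cramér-type bound is proved here, so lattice weights and discontinuous kernels are allowed.

**Lemma 3** *In the setting of Lemma 2, let $Z_u=Z'+u(Z-Z')$, $0\le u\le1$. Let $H$ be a function of $\gamma$, $\Delta$, and the values of $Z$ and $Z'$ at three fixed points. Then for every $r$,*
$$|E\,H\Theta(Z_u)|\le C_r(1+|\tau|)^{-4}\big(E|H|+n^{-r}\|H\|_2\big).$$

*Proof. Step 1: random signs.* Pack at least $c/a$ disjoint closed boxes $D_l$ into $D\setminus B_x$. Each is the union of two adjacent cubes $D_l^\pm$ of side $3h$, whose central cubes of side $h$ are denoted by $J_l^\pm$. For $z\in J_l^\pm$, the function $K_z$ is supported in $D_l^\pm$ and has integral $a$.

We claim that there are a σ-field $\mathcal G$ and an integer $\ell\asymp\lambda$ such that, off a negligible event of $\mathcal G$,
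$$Z_u=Z^0+\sum_l\sum_{j\le\ell}\omega_{lj}b_{lj},\qquad\operatorname{supp}b_{lj}\subset D_l,\quad|b_{lj}|_\infty\le C\eta,\quad\Big|\int_{D_l^+}b_{lj}\Big|\ge ca\eta.\tag{6}$$
Here $Z^0$, $b_{lj}$, $Z-Z'$, $\gamma$ and $\Delta$ are $\mathcal G$-measurable, and the $\omega_{lj}$ are conditionally independent fair signs. The signs are taken from a component of $Z$ whose coefficient is at least $3^{-1/2}$, and $\mathcal G$ records everything else. In each case below, Chernoff's bound supplies $\ell$ signs per box.

* *Type I.* The law of $\tilde X_j$ is a mixture giving weight $ca$ to the uniform law on each $J_l^+\cup J_l^-$. A draw from that law is a fair choice $\omega$ between corresponding points $z^\pm\in J_l^\pm$. Its contribution is $\omega\eta(K_{z^+}-K_{z^-})/2$ plus a term free of $\omega$. Use only $j\le n/2$. These points occur in both samples off a negligible event.
* *Type II.* Form $c\lambda$ disjoint pairs $x_i\in J_l^+$, $x_j\in J_l^-$. A pair contributes $(\epsilon_i-\epsilon_j)\eta(K_{x_i}-K_{x_j})/2$ plus a function of $\epsilon_i+\epsilon_j$. Use the sign of $\epsilon_i-\epsilon_j$ for pairs with $c\le|\epsilon_i-\epsilon_j|\le C$.
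* *Gaussian.* Let $\chi_l$ be $1_{J_l^+}/Q(J_l^+)-1_{J_l^-}/Q(J_l^-)$, normalized in $L^2(Q)$. These functions are centered and orthonormal. Hence $G$ is the sum of $\sum_l\gamma_la^{-1/2}\int K_z\chi_l(z)Q(dz)$ and an independent field, with i.i.d. standard normal $\gamma_l$. Write $\gamma_l=(2\ell)^{-1/2}\sum_{j\le2\ell}\gamma_{lj}$ with standard normal terms, and use the signs of terms with $0.1\le|\gamma_{lj}|\le3$.

By Lemma 1 with $g=1_D(x)|u|^p$, the $L^p(D)$ norm of $Z_u$ is at most $C+R$, where $\|R\|_r\le C_r\sqrt a$ for all $r$. Where (6) holds, $Z^0=E(Z_u\mid\mathcal G)$. Jensen's and Markov's inequalities therefore give $\int_D|Z^0|^p\le C$ off a negligible event. Consequently at least half of the boxes satisfy $\int_{D_l}|Z^0|^p\le Ca$.

*Step 2: one such box.* Condition on $\mathcal G$ and put $\Psi_l=a^{-1}\int_{D_l}g(x',Z_u(x'))dx'$. Then
$$E\Psi_l\le C_1,\qquad\Psi_l\ge c\Big|a^{-1}\int_{D_l^+}Z_u\Big|^p-C.$$
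By (6) and the Berry–Esseen theorem, $\Psi_l\ge C_1+1$ with probability at least $c$. Thus $\mathrm{Var}\,\Psi_l\ge c$.

Split the $\ell$ signs into $k\le\ell$ groups of nearly equal size. By the Efron–Stein inequality, redrawing some one group changes $\Psi_l$ by an amount $V$ with $EV^2\ge c/k$. The inequalities of Hölder and Khintchine give $EV^4\le C/k^2$. For real $b$ it follows that
$$|Ee^{ib\Psi_l}|^2\le E\cos(bV)\le1-cb^2/k+Cb^4/k^2 .$$
For $\tau\ne0$, take $b=\tau\sqrt a$ and $k=\lceil C_2b^2\rceil$ with $C_2$ large. This is allowed because $b^2=o(\lambda)$. The right side is then at most $1-c\min(a\tau^2,1)$.

*Step 3.* Given $\mathcal G$, $F(Z_u)$ is a constant plus $\sqrt a\sum_l\Psi_l$, with independent terms. The variable $H$ involves the signs of at most three boxes. The other boxes give a factor $\exp\{-c\min(\tau^2,1/a)\}$, which is at most $C(1+|\tau|)^{-4}$ by ($\mathcal H$). On the negligible event, use Cauchy–Schwarz. $\square$

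For a function $\phi$ with $|\phi(u)|\le n^C(1+|u|)^p$, let $\bar\phi(u)=E\phi(\xi+\varsigma\gamma+\beta(x)+u)$ and define
$$[\phi]=\big\|E_\gamma\{|\phi(Z(x))|(1+|\gamma|)^{p+2}\}\big\|_2+n^{-1},\qquad\langle\phi\rangle=a^{-1/2}E|\bar\phi(\Delta)-\bar\phi(0)|.$$
Here $E_\gamma$ integrates over $\gamma$ only.

**Lemma 4** *We have*
$$|\mathrm{Cov}(\phi(Z(x)),\Theta(Z))|\le C\sqrt a\,(1+|\tau|)^{-3}([\phi]+\langle\phi\rangle).\tag{7}$$
*If $\varsigma>0$ and $\phi'$ is continuous with the same growth bound, then*
$$|\mathrm{Cov}(\phi'(Z(x)),\Theta(Z))|\le C\sqrt a\,(1+|\tau|)^{-3}([\phi]/\varsigma+\langle\phi'\rangle).\tag{8}$$

*Proof.* By Lemma 2(a), the covariance in (7) equals
$$E\big[\phi(Z(x))\{\Theta(Z)-\Theta(Z')\}\big]+E\big[\{\bar\phi(\Delta)-E\bar\phi(\Delta)\}\Theta(Z')\big].$$
Lemma 3 bounds the second term. In the first, write
$$\Theta(Z)-\Theta(Z')=i\tau a^{-1/2}\int_0^1\!\!\int\partial_ug(x',Z_u(x'))\,(Z-Z')(x')\,\Theta(Z_u)\,dx'du,$$
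where $\partial_ug$ is the derivative in the second argument. Apply Lemma 3 for each $(x',u)$, and then Lemma 2(b). The remainders $n^{-r}\|H\|_2$ carry the integrable factor $W(x')$ and are absorbed by the term $n^{-1}$ in $[\phi]$. This proves (7).

For (8), use the same decomposition and integrate by parts in $\gamma$. The first term becomes
$$\varsigma^{-1}E\Big[\phi(Z(x))\Big(\gamma\{\Theta(Z)-\Theta(Z')\}-i\tau a^{-1/2}\Theta(Z)\int\partial_ug(x',Z(x'))e(x')dx'\Big)\Big],$$
which is bounded in the same way. $\square$

Fix $\psi_0\in C^\infty$ with $\psi_0(u)=|u|^p$ for $|u|\ge1$, and let $\psi(u)=\eta^p\psi_0(u/\eta)$.

**Lemma 5** *For every mixed field, $[\psi'']\le C/\varsigma$. Suppose that $s'=0$, that $A$ and $G$ belong to the same measure, and that $\varsigma=s\sqrt v>0$. Then*
$$[\psi'']\le C(sv)^{-1/2},\qquad v\langle\psi'''\rangle\le C+C\eta v\max(\varsigma,\eta)^{-3}.$$

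*Proof.* With a fixed smooth cutoff, write $\psi=\psi_1+\psi_2$, where $\psi_1$ is supported in $[-2,2]$ and $\psi_2$ vanishes on $[-1,1]$. The function $\psi_2$ contributes at most $C$ to each quantity. Direct differentiation gives $|\psi_1^{(j)}|_1\le C\eta^{2-j}$ for $2\le j\le5$. Put
$$\Lambda=E_\gamma\{|\psi_1''(Z(x))|(1+|\gamma|)^{p+2}\},\qquad L=\sup_u|E\psi_1^{(4)}(\xi+\varsigma\gamma+u)|.$$
Then $\langle\psi_1'''\rangle\le C\sqrt v\,L$. Using either the supremum of the derivative or the Gaussian density, we obtain
$$\Lambda\le C\max(\varsigma,\eta)^{-1},\qquad L\le C\max(\varsigma,\eta)^{-3}.$$
This proves the first claim, and also the others when $v\le C_0\eta^2$ or $s^2\ge1/2$.

In the remaining case, with $C_0$ large, $\mathrm{Var}\,\xi\ge v/4$. Replacing $\xi$ by a normal variable changes the expectation of a function by at most $C\eta v^{-1/2}$ times its total variation. The function $|\psi_1''|$ has variation at most $C/\eta$. Hence $E\Lambda\le Cv^{-1/2}$ and $E\Lambda^2\le C/(sv)$. The function $E\psi_1^{(4)}(\cdot+\varsigma\gamma)$ has variation at most $C\max(\varsigma,\eta)^{-3}$. Hence
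$$L\le Cv^{-3/2}+C\eta v^{-1/2}\max(\varsigma,\eta)^{-3}.\qquad\square$$

Write $T(Z,w)=\int|Z|^pw$ and $\rho_0(V,V')=\rho(V-EV,V'-EV')$. Call a possibly signed $w$ *regular* if $|w|_1+|w|_\infty\le C$ and $w\ge c$ on $D$.

**Lemma 6** *Let $w,w'$ be regular.*

*(a) For a mixed field $Z$, the variable $T(Z,w)$ falls in any given interval of length $b\sqrt a$ with probability at most $C(b+\eta)$.*

*(b) If $A$ and $G$ belong to the same measure, then $\rho_0(T(A,w),T(G,w))\le C\eta$.*

*(c) If $Z=S$ or $Z=G$, and $\beta$ is nonrandom with $|\beta|_\infty\le C$, then*
$$\rho_0(T(Z+\beta,w'),T(Z,w))\le C(\eta+|\beta|_\infty+|w'-w|_2).$$

*(d) With $0/0=0$,*
$$\rho_0(T(G,w),T(\tilde G,w))\le C\Big\{\eta+\int|w|\frac{|\tilde v-v|}{\sqrt v}+\frac1a\iint|w(x)w(x')(\tilde\Sigma-\Sigma)(x,x')|\,dx\,dx'\Big\}.$$

*Proof.* We use Esseen's inequalities (Petrov, 1975, Chapters III and V). For laws with characteristic functions $\chi_0,\chi_1$, put $b_0=\eta\int_{|\tau|\le1/\eta}|\chi_0|$. The first law gives mass at most $Cb_0$ to each interval of length $\eta$, and the distance between the laws is at most
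$$Cb_0+C\int_{|\tau|\le1/\eta}|\chi_1-\chi_0|\,|\tau|^{-1}d\tau .$$
For $F(Z)$, Lemma 3 gives $b_0\le C\eta$, which proves (a).

For the other parts, we join the two variables by a path, and let $\chi_\theta$ be the characteristic function of the centered $F$ along it. It suffices to bound $\int_0^1|\partial_\theta\chi_\theta|d\theta$ by $|\tau|(1+|\tau|)^{-2}$ times the claimed error.

*Changing the integrand.* If $Z$ is fixed and $g_\theta=(1-\theta)g_0+\theta g_1$, then
$$|\partial_\theta\chi_\theta|\le|\tau|a^{-1/2}\int\big|\mathrm{Cov}\big((g_1-g_0)(x,Z(x)),\Theta_\theta(Z)\big)\big|dx.$$
In (c), $\Delta=0$, and
$$\big[\,|\cdot+\beta(x)|^p-|\cdot|^p\big]\le C|\beta|_\infty+n^{-1},\qquad[\,|\cdot|^p]\le C(\sqrt v+\eta).$$
Thus (c) follows from (7) and $|v|_1\le C$.

The same argument replaces $w|u|^p$ by $w\psi(u)$, for $A$ or $G$, at cost $C\eta$. Indeed, $\phi=\psi-|\cdot|^p$ satisfies $|\phi|\le C\eta$ and $|\phi'|\le C1_{[-\eta,\eta]}$. So $[\phi]\le C\eta$, and for type II,
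$$\langle\phi\rangle\le C\sqrt v\,\sup_uP(|\xi+u|\le\eta)\le C\eta.$$
The last step is trivial for $v\le C_0\eta^2$, and otherwise follows from the Berry–Esseen theorem.

From now on $g=w\psi$. Then $F$ has three continuous derivatives of polynomial growth on $L^r(|w|dx)$ for large $r$. This justifies the differentiations below.

*Part (d).* Let $Z_\theta=\sqrt\theta\,\tilde G+\sqrt{1-\theta}\,G$. Gaussian integration by parts bounds $|\partial_\theta\chi_\theta|$ by
$$\frac{|\tau|}{\sqrt a}\int|w||\tilde v-v|\,|\mathrm{Cov}(\psi''(Z_\theta(x)),\Theta)|+\frac{\tau^2}a\iint|w(x)w(x')||\tilde\Sigma-\Sigma|\,|E\psi'(Z_\theta(x))\psi'(Z_\theta(x'))\Theta| .$$
Apply (7) to the first term, with $\Delta=0$ and $[\psi'']\le C\{(1-\theta)v\}^{-1/2}$. Apply Lemma 3 to the second.

*Part (b).* We use the Slepian–Stein interpolation (see Röllin, 2013). Put
$$Z_\theta=\sqrt\theta A+\sqrt{1-\theta}\,G,\qquad Z_{iu}=Z_\theta-(1-u)\sqrt\theta\,Y_i,$$
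and let $Y_i'$ be an independent copy of $Y_i$. For a smooth functional $\mathcal J$, Gaussian integration by parts gives
$$2\partial_\theta E\mathcal J(Z_\theta)=\sum_iE\{\theta^{-1/2}\mathcal J'(Z_\theta)[Y_i]-\mathcal J''(Z_\theta)[Y_i',Y_i']\}.$$
Expand both terms about $Z_{i0}$, which is independent of $(Y_i,Y_i')$. The first-order term vanishes and the second-order terms cancel. What remains is
$$\sqrt\theta\sum_i\int_0^1E\{(1-u)\mathcal J'''(Z_{iu})[Y_i,Y_i,Y_i]-\mathcal J'''(Z_{iu})[Y_i,Y_i',Y_i']\}\,du.\tag{9}$$

Take $\mathcal J=\Theta-i\tau\vartheta F$, with $\vartheta=E\Theta(Z_\theta)$ held fixed. The modulus of (9) is then $2|\partial_\theta\chi_\theta|$. Up to symmetrization,
$$\mathcal J'''=i\tau(\Theta-\vartheta)F'''-3\tau^2\Theta\,F''\otimes F'-i\tau^3\Theta\,F'^{\otimes3}.\tag{10}$$
For any ordering $(V_1,V_2,V_3)$ of either triple in (9), the bounds (4) give
$$\sum_iE|V_1V_2V_3|(x)\le C\eta v(x),\quad\sum_iE|V_1V_2|(x)\,|V_3|_1\le Ca\eta v(x),\quad\sum_iE\prod_j|V_j|_1\le Cn(a\eta)^3.\tag{11}$$

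The event $|\epsilon_i|>\sqrt\lambda$ is negligible and may be discarded, since the terms of (10) have moments bounded by $|\tau|n^C$. Off this event, $Z_{iu}$ is a mixed field given $(Y_i,Y_i')$, with $s=\sqrt{1-\theta}$, and $|Y_i|_1\le Ca$. Differentiating in $u$ and applying Lemma 3, we compare both $E\{\Theta(Z_{iu})\mid Y_i\}$ and $\vartheta$ with $E\Theta(Z_{i0})$. This yields
$$|E\{\Theta(Z_{iu})\mid Y_i\}-\vartheta|\le C\sqrt a\,(1+|\tau|)^{-3}.$$
Also $|E\{\psi'''(Z_{iu}(x))\mid Y_i\}|\le[\psi'']/\varsigma$, by integration by parts. Together with (8), these give
$$\big|E\{\psi'''(Z_{iu}(x))(\Theta(Z_{iu})-\vartheta)\mid Y_i\}\big|\le C\sqrt a\,(1+|\tau|)^{-3}([\psi'']/\varsigma+\langle\psi'''\rangle).$$

For the last two terms of (10), use Lemma 3 directly. The multipliers are $\psi''(Z_{iu}(x))\psi'(Z_{iu}(x'))$, with conditional mean modulus at most $C[\psi'']$, and a product of three values of $\psi'$, with mean modulus at most $C$.

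Combining these estimates with (11) and Lemma 5, we get
$$|\partial_\theta\chi_\theta|\le\frac{C\eta|\tau|}{(1+|\tau|)^2}\Big\{s^{-3/2}+\int|w|\,\eta v\max(s\sqrt v,\eta)^{-3}dx\Big\}.$$
Finally, $|d\theta|=2s\,ds$. We have $\int_0^1s^{-1/2}ds=2$ and
$$\int_0^1\eta v\max(s\sqrt v,\eta)^{-3}s\,ds\le\eta\int_0^\infty\max(t,\eta)^{-3}t\,dt=\tfrac32 .$$
This proves (b). $\square$

It remains to study the means. The next proof follows the Fourier method of von Bahr (1965). Let
$$S^\circ=\sum_i\epsilon_iy_{X_i}\quad(Q=P),\qquad M(x)=E^*|S^\circ(x)|^p .$$

**Lemma 7** *Let $\xi$ satisfy (5) and have variance $v$.*

*(a) For $\beta=0$, and for every real $\beta$ if the summands are identically distributed,*
$$\big|E|\xi+\beta|^p-c_pv^{p/2}\big|\le C(\eta^2+\beta^2)(v+\eta^2+\beta^2)^{p/2-1}.$$

*(b) Assume ($\mathcal K_+$) and ($\mathcal F_+$), and let $\xi=S(x)$ or $S^\circ(x)$ with $x\in\operatorname{supp}w$. Give the $j$th standardized cumulant $\kappa_j=O(\eta^{j-2})$ the degree $j-2$. For each integer $J\ge\max(p,2)$,*
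$$E|\xi|^p=c_pv^{p/2}\,\Pi_J(\kappa_3,\dots,\kappa_{J+2})+O(\eta^{J+1}).$$
*Here $\Pi_J$ is a polynomial depending only on $p$ and $J$, all of its terms have even degree, and*
$$\Pi_J=1+\frac{p(p-2)}{72}\{3\kappa_4+(p-4)\kappa_3^2\}+\text{terms of degree at least }4.$$

*Proof.* If $v\le\eta^2+\beta^2$, then (a) follows from Rosenthal's inequality. Otherwise let $\varepsilon=\eta/\sqrt v\le1$, and let $\varphi=\prod\varphi_j$ be the characteristic function of $\xi/\sqrt v$. Let $\varphi^{[J]}$ be its Edgeworth expansion through degree $J$. By (5) and Taylor expansion of $\log\varphi_j$,
$$|\varphi(t)-\varphi^{[J]}(t)|\le C\varepsilon^{J+1}|t|^{J+3}e^{-ct^2},\qquad|t|\le c/\varepsilon .$$
In particular, the two measures have the same moments through order $J+2$.

Define $c_p\Pi_J$ as the $p$th absolute moment of the Edgeworth measure. Its terms of odd degree vanish by symmetry. The displayed coefficients follow from $E|N|^pH_{2j}(N)=c_p\,p(p-2)\cdots(p-2j+2)$ for the Hermite polynomials $H_{2j}$.

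If $p$ is an even integer, the expansion is exact. Otherwise
$$|u|^p=C_p\int_0^\infty\Big\{\cos tu-\sum_{2j<p}\frac{(-1)^j(tu)^{2j}}{(2j)!}\Big\}\frac{dt}{t^{1+p}}$$
for a real constant $C_p$, and therefore
$$\big|v^{-p/2}E|\xi|^p-c_p\Pi_J\big|\le C\varepsilon^{J+1}+C\int_{c/\varepsilon}^\infty|\varphi(t)|\,t^{-1-p}dt.\tag{12}$$

The function $R(t)=\{\sum_j(1-|\varphi_j(t)|^2)\}^{1/2}$ is even and subadditive. It satisfies $|\varphi|\le e^{-R^2/2}$, and $R(t)\ge c|t|$ for $|t|\le c/\varepsilon$. If $t_0$ minimizes $R$ on an interval of length $c/\varepsilon$, then $2R(t)\ge R(t-t_0)\ge c|t-t_0|$ there. Hence $|\varphi|$ has integral at most $C$ over each such interval. The integral in (12) is thus $O(\varepsilon^{1+p})=O(\varepsilon^2)$, which proves (a) for $\beta=0$.

For identically distributed summands, the nonuniform Berry–Esseen bound (Petrov, 1975, Chapter V) gives $|P(\xi\le u\sqrt v)-P(N\le u)|\le C_r\varepsilon(1+|u|)^{-r}$. It follows that the derivative of $E|\xi/\sqrt v+u|^p$ is $O(|u|+\varepsilon)$ for $|u|\le1$. This completes (a).

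In (b), $v\asymp1$. The integral in ($\mathcal K_+$) is continuous in $u$. It has no zero $u\ne0$, since it would then vanish at all multiples of $u$. So for fixed $u_0>0$ and $|u|\ge u_0$,
$$1-|Ee^{iuK_{X_1}(x)}|^2\ge P(B_x^c)\,E\{1-\cos uK_{X_1}(x)\}\ge ca.$$
Since $P(|\epsilon_1|\ge1/2)>0$, we get $|\varphi(t)|\le e^{-c\lambda}$ for $t\ge c/\varepsilon$. Now use (12). $\square$

**Lemma 8** *We have $\mathrm{Var}\,M(x)\le C\eta^2v(x)^{q-1}$ and $\mathrm{Var}\int Mw\le C/n$. Moreover,*
$$E\Big|E^*T_{nn}-\int w\,EM\Big|\le Cn^{-1/2}.\tag{13}$$

*Proof.* We may assume $v(x)>0$. Put $R=\sum_{j\ge2}\epsilon_jy_{X_j}(x)$ and $V=\eta^2+\sum_{j\ge2}y_{X_j}(x)^2$. The function $\phi(u)=E^*|R+u\epsilon_1|^p-E^*|R|^p$ is convex and nonnegative, and $\phi(0)=0$. Lemma 7(a), applied given the data, gives $\phi(\pm C\eta)\le C'\eta^2V^{p/2-1}$. By convexity,
$$0\le b(x):=\phi(y_{X_1}(x))\le C\eta\,|y_{X_1}(x)|\,V^{p/2-1}.$$

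The variable $V$ is independent of $X_1$ and has bounded moments. Also $EV\ge v/2$ and $\mathrm{Var}\,V\le C\eta^2v$. Chebyshev's inequality and $V\ge\eta^2$ give $EV^{-1}\le C/v$, and hence $EV^{p-2}\le Cv^{q-2}$. The Efron–Stein inequality now yields
$$\mathrm{Var}\,M(x)\le nEb(x)^2\le C\eta^2v^{q-1}.$$

Likewise $\mathrm{Var}\int Mw\le nE(\int wb)^2$. The part of the integral over $B_{X_1}$ contributes at most $Cna\int w^2Eb^2\le C/n$. For the rest, (4) gives $\|b(x)1\{X_1\notin B_x\}\|_2\le Ca\eta^2=C/n$, which also contributes at most $C/n$.

Finally, $S^*=S^\circ-\bar\epsilon S$. Thus $E\big||S^*(x)|^p-|S^\circ(x)|^p\big|\le Cn^{-1/2}$, and (13) follows. $\square$

**Proof of Theorem 3**

Work given the data, on the event that $P_n$ is regular. Let $G$ and $\tilde G$ belong to $P$ and $P_n$. Lemma 6(b) compares $S$ with $G$, and $S^*$ with $\tilde G$.

To apply Lemma 6(d), split $\tilde\Sigma-\Sigma$ into two terms. The first is $a^{-1}\int K_z(x)K_z(x')(P_n-P)(dz)$. It vanishes unless $B_x$ meets $B_{x'}$, and its mean modulus is at most $C\eta\sqrt{v(x)}$. The second comes from the products of means. Since $\|f_n(x)-Ef_n(x)\|_2=\eta\sqrt{v(x)}$, its mean modulus is at most $Ca\eta(\sqrt{v(x)}+\sqrt{v(x')})$. The bound in Lemma 6(d) therefore has expectation at most $C\eta$. This proves (1).

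If $p\ge2$ or ($\mathcal F_+$) holds, Lemma 7(a) gives $|EM(x)-E|S(x)|^p|\le C\eta^2$ on the support of $w$. By (13), $E|E^*T_{nn}-ET_n|\le C(n^{-1/2}+\eta^2)$. Now (2) follows from (1) and Lemma 6(a). $\square$

**Proof of Theorem 4**

Perturb the uniform density on $[-\sqrt3,\sqrt3]$ by small multiples of its orthogonal polynomials of degrees $3,\dots,2k$. This preserves the mean and variance, and the resulting vectors $(\mu_3,\dots,\mu_{2k})$ fill an open set. A polynomial vanishing on that set is zero. Hence evaluations at these vectors span the dual of the space generated by the monomials in (3). Evaluation at $(1,\dots,1)$ is thus a finite linear combination of them, which is (3).

The $j$th moment of $\epsilon_1y_{X_1}(x)$ is $\mu_jEy_{X_1}(x)^j$, and $Ey_{X_1}(x)=0$. So the cumulant $\kappa_j$ of $S^\circ(x)$ is a polynomial in $\mu_3,\mu_4,\dots$ whose coefficients do not depend on the weight law. Its monomials have degrees among $j-2,j-4,\dots$. Setting $\mu_3=\mu_4=\dots=1$ gives the cumulant of $S(x)$.

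By (3), the signed combination reproduces exactly every term of $\Pi_J$ of degree at most $2k-2$. The remaining terms are $O(\eta^{2k})$. Lemma 7(b) with $J$ large and (13) give
$$E\Big|\sum_l\alpha_lE^*T_{nn}^{(l)}-ET_n\Big|\le C(n^{-1/2}+\lambda^{-k}).$$
Combine this with (1) and Lemma 6(a). For the last assertion, note that $\lambda^{-k}\le n^{-1/2}$ when $k\ge1/(2\delta)$. $\square$

**Proof of Theorem 5**

By Lemma 1, some interval of length $C\sqrt a$ carries half of the law of $T_n$. Covering it by intervals of length $|b|\sqrt a$ shows that
$$\rho(T_n,T_n+b\sqrt a)\ge c\min(1,|b|).\tag{14}$$

(i) By ($\mathcal F_+$), the support of $w$ has a compact neighborhood $B$ with $P(B)<1$. Let $s=tn^{-1/2}$ with $t$ fixed. Put $\tilde f=(1+s)f$ on $B$, and $\tilde f=\{1-sP(B)/P(B^c)\}f$ elsewhere.

For $x\in\operatorname{supp}w$, every moment of $K_{X_1}(x)$ is $O(a)$ and is multiplied by $1+s$. Hence $\tilde v=v(1+s+O(sa))$ and $\tilde\kappa_j=\kappa_j+O(s\eta^{j-2})$. Apply Lemma 7(b) with $\eta^{J+1}=o(n^{-1/2})$. It shows that the mean of $T_n$ increases by
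$$(p/2+o(1))\,s\,ET_n\ge ct\eta\sqrt a .$$

By Lemma 6(b) and (d), the centered laws differ by at most $C(\eta+s)\le2C\eta$. For large $n$ these constants do not depend on $t$. If $t$ is large enough, (14) shows that the two laws of $T_n$ are at distance at least $\eta$.

The $\chi^2$ divergence between the two sample distributions is at most $(1+Cs^2)^n\le e^{Ct^2}$. Their total variation distance is therefore bounded away from 1. Le Cam's two-point argument gives the claim.

(ii) Let $V_0=T(G,w)$, and let $R(z)$ be the quantile of $V_0^{1/p}$ at level $P(N\le z)$. Since $V_0^{1/p}$ is a seminorm of a Gaussian vector, Ehrhard's (1983) inequality says that $R$ is convex. Paouris and Valettas (2018) use this convexity for small deviations.

Put $\mathcal Q=R^p$. Since $EV_0\asymp1$, Lemmas 1 and 6(a) give $\mathcal Q(\pm1)\asymp1$ and $\mathcal Q(1)-\mathcal Q(-1)\asymp\sqrt a$. For $p>1$, convexity of $R$ and strict convexity of $u^p$ yield
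$$\mathcal Q(1)+\mathcal Q(-1)-2\mathcal Q(0)\ge c\{R(1)-R(-1)\}^2\ge ca.\tag{15}$$

Suppose that $\varepsilon=\rho(V_0,\mu+sN)$ is small. Then $|\mathcal Q(z)-\mu-sz|\le Cs\varepsilon$ for $|z|\le1$. This forces $s\le C\sqrt a$, so the left side of (15) is at most $C\varepsilon\sqrt a$. Hence $\varepsilon\ge c\sqrt a$. Lemma 6(b) transfers the bound to $T_n$, because $\eta=o(\sqrt a)$.

(iii) Put $b_j=nEy_{X_1}(x)^j/v^{j/2}$. For $S^\circ(x)$ we have $\kappa_3=\mu_3b_3$ and $\kappa_4=\mu_4b_4-3/n$. By Lemma 7(b),
$$EM(x)-E|S(x)|^p=c_pv^{p/2}\frac{p(p-2)}{72}\{3(\mu_4-1)b_4+(p-4)(\mu_3^2-1)b_3^2\}+O(\eta^4).$$
Cauchy–Schwarz gives $\mu_4-1\ge\mu_3^2$ and $b_4\ge b_3^2$. Also $b_3\asymp\eta$, since $K\ge0$. The expression in braces is therefore at least
$$\{(p-1)\mu_3^2+4-p\}\,b_3^2\ge c\eta^2 .$$
The claim follows from (13), (14) and (1). $\square$

**Proof of Theorem 2**

Take $w=f$ and write $f_h=Ef_n$. Since $f\ge0$ and $f'$ is Lipschitz, $f'^2\le Cf$. So $\sqrt f$ is Lipschitz and ($\mathcal F$) holds. The assumptions give
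$$|f_h-f|_\infty\le Ch^2,\qquad\Big|\sqrt v-\Big(f\int K^2\Big)^{1/2}\Big|\le Ch,\qquad\int(v+f+|f_h|)^{q/2}\le C.\tag{16}$$
In particular, $m_h:=c_p\int v^{p/2}f=m+O(h)$.

*Means.* By (16), $f\le C(v+h^2)$. So for bounded $b\ge h$, we have $fb^2(v+b^2)^{q/2-1}\le Cb^2f^{q/2}$, and the left side increases with $b$. Take $b=h+\eta+|\beta|_\infty$. For bounded $\beta$, Lemma 7(a) then gives
$$ET(S+\beta,f)=m_h+O(h^2+\eta^2+|\beta|_\infty^2),\qquad\int f\,EM=m_h+O(h^2+\eta^2).\tag{17}$$

Put $r_n=n^{-1/2}+h^2+\eta^2$. We claim that
$$E^*T(S^*,f_n)=m_h+O_p(r_n),\qquad\hat m=m+O_p(r_n).\tag{18}$$
Replacing $S^*$ by $S^\circ$ costs $O_p(n^{-1/2})$. To see this, use $|f_n|\le\lambda^{-1}\sum|K_{X_i}|$ and condition on $X_i$ in the last step of Lemma 8. Next,
$$\int Mf_n-\int f\,EM=\int(M-EM)f+\int EM\,(f_n-f_h)+\int(M-EM)(f_n-f_h)+\int M(f_h-f).$$
The first term is $O_p(n^{-1/2})$ by Lemma 8. So is the second, being an average of bounded centered i.i.d. variables. The third has mean modulus at most $C\eta^2\int v^{q/2}$, again by Lemma 8. The fourth is $O_p(h^2)$, because $EM\le Cv^{q/2}$. This proves the first part of (18).

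For the second part, (16) gives $\int|f_h|^{1+p/2}=\int f^{1+p/2}+O(h^2)$. Expand $|f_n|^{1+p/2}$ about $f_h$, and put $e_n=f_n-f_h$. The linear term integrates to $O_p(n^{-1/2})$. When $P_n$ is regular, the remainder is at most
$$C\min(|f_h|^{q/2-1}e_n^2,\ |e_n|^{1+q/2}),\qquad\text{where }Ee_n^2=\eta^2v .$$
Where $f\ge C_1h^2$ with $C_1$ large, we have $f_h\asymp v$, and the first bound has mean at most $C\eta^2v^{q/2}$. Elsewhere $v\le Ch^2$, and the second has mean at most $C\eta^{1+q/2}h^{1-q/2}v^{q/2}\le C(\eta^2+h^2)v^{q/2}$. Integrating proves (18).

*Comparison with $T_n$.* We have $|f_n-f|_2=O_p(\eta+h)$, and hence $\hat\sigma=\sigma+O_p(\eta+h)$. Since $K$ is a uniform limit of step functions, Chernoff's bound gives $\sup_D|f_n-f|\to0$ in probability. Therefore $\hat w=f_n\sigma/\hat\sigma$ is regular with probability tending to one, and $|\hat w-f|_2=O_p(\eta+h)$.

Given the data, $U_{nn}$ is a translate of $T(S^*,\hat w)/(\sigma\sqrt h)$. Repeat the proof of (1), using Lemma 6(c) to change $\hat w$ to $f$ at the field $\tilde G$. Then compare the means by (17), (18) and Lemma 6(a). With $U_n^0=(T_n-m)/(\sigma\sqrt h)$, this gives
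$$\rho(U_{nn},U_n^0)=O_p(\eta+h+\eta^2h^{-1/2}).\tag{19}$$

*Parts (ii) and (iii).* We have $\lambda^{p/2}I_n(p)=T(S+\beta,f)$ with $\beta=\sqrt\lambda(f_h-f)$. Put $B=(nh^5)^{1/2}=O(\sqrt h)$, so that $|\beta|_\infty\le CB$. Lemma 6(a),(c) and (17) give
$$\rho(U_n,U_n^0)\le C(\eta+h+\eta^2h^{-1/2}+B).\tag{20}$$
Since $h=\sqrt{\eta B}\le\eta+B$, part (ii) follows. Under the assumptions of (iii), the bounds in (19) and (20) are $o(\sqrt h)$. Theorem 5(ii) then completes (iii).

*Part (i).* By Lemma 6(a),(b) and (17), $\rho(T_n,T(G,f))$ also obeys the bound in (19). Let $G^\circ=G+\zeta\sqrt h\,f_h$, with $\zeta$ an independent standard normal variable.

Condition on $\zeta$, with $|\zeta|\le h^{-1/2}$. Because $|f_h|\le C\sqrt v$, the shift changes the mean of $T(G,f)$ by at most $Ch\zeta^2$. Lemma 6(a),(c), averaged over $\zeta$, gives
$$\rho(T(G,f),T(G^\circ,f))\le C(\eta+\sqrt h).$$

The field $G^\circ$ has the law of $h^{-1/2}\int K_z(x)\sqrt{f(z)}\,d\mathbb W(z)$, where $\mathbb W$ is a Wiener process. Replacing $\sqrt{f(z)}$ by $\sqrt{f(x)}$ changes each value by $O(h)$ in every $L^r$. Values more than $2h$ apart are independent. Consequently $T(G^\circ,f)$ has mean $m+O(h)$ and variance $h\sigma^2+O(h^2)$.

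The integrals of $|G^\circ|^pf$ over consecutive intervals $I_j$ of length $2h$ are 1-dependent. Their third absolute moments sum to at most $C\sum P(I_j)^3\le Ch^2$. For a standardized sum of 1-dependent variables, the distance to $N$ is at most a constant times the sum of the third absolute moments (Chen and Shao, 2004). Here that bound is $C\sqrt h$. Since $2\eta\le\sqrt h+\eta^2h^{-1/2}$, part (i) follows. $\square$

## Discussion

Under the conditions of Theorem 3, the weighted bootstrap reproduces the centered law of the $L_p$ statistic to order $(nh^d)^{-1/2}$. Any larger error lies in the location, and in the setting of Theorem 4 it can be removed by combining finitely many weight laws. By Lemma 1 and the Dvoretzky–Kiefer–Wolfowitz inequality, a Monte Carlo sample of order $nh^d$ for each law preserves this accuracy.

The results have some restrictions. Theorems 3–5 center at $Ef_n$ and require an integrable $w$; the smoothing bias is treated only in Theorem 2. Theorem 4 excludes the uniform kernel. The lower bound for the normal approximation is proved only for $p>1$. Efron's multinomial weights and data-driven bandwidths are not covered.
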